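# SHARP AVERAGE-CASE BOUNDS ON THE LINEAR CONSTRAINTS THAT CAN REPLACE SYMMETRY IN JACOBIAN-FREE METHODS WITH NOISY EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** For $n$ equations $F(x)=0$ with symmetric Jacobian, one extra evaluation of $F$ approximates the gradient of $\frac12\|F\|^2$. The BFGS method of Zhou and Zhang drops symmetry and pays $n$ evaluations. We ask how many linear constraints on the Jacobian are needed to keep the cost independent of $n$. Our test systems are affine, with a Gaussian Jacobian drawn from an arbitrary subspace. A method works in a fixed ball and makes a fixed number of evaluations at a fixed positive noise level, while $n\to\infty$. In this model, approximating the gradient accurately takes asymptotically $n^2/2$ constraints, as many as symmetry imposes. So does reaching every residual tolerance on a single family of subspaces. If the subspace may depend on the tolerance, the threshold is $n^2/3$. Examples show that all three constants are sharp.

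**Key words:** *nonlinear equations, symmetric Jacobian, inexact gradient, lower bound*

**Mathematics Subject Classification:** *65H10, 65Y20, 90C56*

## 1 Introduction

Consider a system of equations
$$F(x)=0,\tag{1.1}$$
where $F:R^n\to R^n$ is smooth and only its values are available. Quasi-Newton methods for (1.1) are often globalized through $f=\frac12\|F\|^2$. A difference of two values of $F$ approximates a product with the Jacobian $J$, whereas $\nabla f=J^TF$ is a product with its transpose.

Li and Fukushima [10] assume $J=J^T$, so that one difference suffices. Zhou and Zhang [11] obtain global and superlinear convergence without symmetry, but point out that each of their approximate gradients takes $n$ evaluations. Symmetry consists of $n(n-1)/2$ linear constraints on $J$. One may hope that a much smaller, well chosen set of constraints would already remove the factor $n$.

The closest earlier results concern linear algebra without the transpose. Dereziński, Epperly and Meyer [5, Theorem 1.2] show that, for large $n$, halving the residual of a random orthogonal system requires $\lceil n/2\rceil$ exact products. Further limitations are proved in [8]. The argument in [5] uses orthogonal invariance, which a general constrained class lacks. Faber and Manteuffel [6] determine the structure needed for short optimal recurrences, a different question from the number of evaluations. We know of no earlier lower bound that excludes a dimension-free cost on every subspace whose codimension is a small fixed fraction of $n^2$.

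We study affine systems whose Jacobian is Gaussian in an arbitrary subspace of codimension $\beta n^2$, scaled so that $E\|F(0)\|^2=1$. Methods may be adaptive and randomized. They stay in a ball of radius $R$ and make $k$ evaluations with noise level $\sigma>0$. For fixed $k,R,\sigma$ and $n\to\infty$, we prove the following.

1. Every estimate of $\nabla f(0)$ has mean square error at least $1-2\beta-o(1)$ (Theorem 2.4). For each $\beta\le1/2$, one evaluation on a suitable subspace attains this as $\sigma\to0$.
2. Every output $\hat x$ satisfies $E\|F(\hat x)\|^2\ge1-3\beta-o(1)$ (Theorem 3.4). At $\beta=1/3$, any prescribed tolerance can be reached on a suitable subspace with suitable $k,R,\sigma$.
3. If one sequence of subspaces permits every tolerance, with $k,R,\sigma$ depending only on the tolerance, then $\liminf\beta\ge1/2$ (Theorem 3.5). Symmetric matrices attain this.

Within this model, the bounds cover any change to the difference formula, the matrix update or the line search of [11].

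Section 2 describes the model and treats the gradient. Section 3 treats the residual, and Section 4 gives the matching examples. We write $\|\cdot\|$ for the 2-norm and $\|\cdot\|_F$ for the Frobenius norm. Operators on the Euclidean space $R^{n\times n}$ have trace $\mathrm{Tr}$ and Hilbert–Schmidt norm $\|\cdot\|_{HS}$. Constants in $O(\cdot)$ are absolute, and $n\ge3$.

## 2 The Model and Gradient Approximation

We first specify the systems and the methods.

**Assumption 2.1**

(i) $\mathcal S\subset R^{n\times n}$ is a linear subspace of codimension $r=\beta n^2$, with orthogonal projector $\Pi$.

(ii) $F(x)=b+Ax$, where $b\sim N(0,I/n)$ and $A\sim N(0,\Pi/n)$ are independent.

Fix $k\ge1$, $R\ge1$ and $\sigma\in(0,1]$. A *$(k,R,\sigma)$-method* is any measurable procedure of the following form.

**Algorithm 2.1**

**Step 0.** Receive $\mathcal S$, the vector $b=F(0)$ and an independent random seed.

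**Step 1.** For $i=1,\dots,k$, use the data obtained so far to choose $x_i$ with $\|x_i\|\le R$. Receive $F(x_i)+\sigma\xi_i$, where the $\xi_i\sim N(0,I/n)$ are fresh independent vectors.

**Step 2.** Return a point $\hat x$ with $\|\hat x\|\le R$ and an estimate $\hat g$ of $\nabla f(0)=A^Tb$.

Symmetry is useful because it correlates products with $A$ and products with $A^T$. Our approach is to isolate a large part of $A$ that has no such correlation, and to disclose the rest to the method.

A *splitting* is a representation $A=G+B$ with independent $G\sim N(0,Q/n)$ and $B\sim N(0,(\Pi-Q)/n)$, where $0\preceq Q\preceq\Pi$. Expected errors depend only on the law of $A$, so we may use any splitting. Put
$$\gamma=\frac{\mathrm{Tr}\,Q}{n^2},\qquad \nu=\max_{\|X\|_F=\|Y\|_F=1}|E\,\mathrm{tr}(GXGY)|.$$
Until Theorem 3.5, the next lemma is needed only with $P=I$.

**Lemma 2.1.** *Let $\beta<1/2$. Let $P$ be an orthogonal projector on $R^{n\times n}$ that is a sum of $\ell\ge1$ maps $Z\mapsto XZY$ with $\|X\|,\|Y\|\le1$. Put $d=\dim\ker P$ and $\zeta=n^{-2}\mathrm{Tr}(\Pi(I-P))$. Then some splitting satisfies*
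$$\gamma\ge1-2\beta+\frac d{n^2}-\zeta,\qquad \nu=O\Big(\big(\ell/\ln n+\sqrt\zeta\big)^{1/3}\Big).$$
*In particular, some splitting has $\gamma\ge1-2\beta$ and $\nu=O((\ln n)^{-1/3})$.*

*Proof.* Let $N=n^2$ and $L_{X,Y}(Z)=(XZY)^T$. Direct calculation gives
$$L_{X,Y}^*=L_{Y,X},\qquad \mathrm{Tr}\,L_{X,Y}=\mathrm{tr}(X^TY),\qquad E\,\mathrm{tr}(GXGY)=\tfrac1n\mathrm{Tr}(QL_{X,Y}).$$
Let $\mathcal K$ be the convex hull of the operators $\frac12(L_{X,Y}+L_{Y,X})$ with $\|X\|,\|Y\|\le1$. Fix $H\in\mathcal K$, so that $H=H^*$ and $\|H\|\le1$.

A product of an odd number of maps $L_{X,Y}$ with $\|X\|,\|Y\|\le1$ is again such a map, and has trace at most $n$ in modulus. Expanding $(PH)^j$ therefore gives
$$|\mathrm{Tr}(PHP)^j|\le\ell^jn\qquad(j\text{ odd}).\tag{2.1}$$

Let $\phi$ be odd and 1-Lipschitz. We pass from moments to $\phi$ by polynomial approximation, as in [9]. By Jackson's theorem, $\phi$ is within $O(1/m)$ on $[-1,1]$ of an odd polynomial of degree at most $m$. Its Chebyshev coefficients are $O(1)$, so its monomial coefficients have absolute sum $O(3^m)$. With $m=\lceil\ln n/(2\ln(3\ell))\rceil$, (2.1) yields
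$$\mathrm{Tr}\,\phi(PHP)=O\big(N/m+(3\ell)^mn\big)=O(\ell N/\ln n).\tag{2.2}$$

Let $h_1\le\dots\le h_{N-d}$ be the eigenvalues of $PHP$ on the range of $P$, and let $r'=\max\{r-d,0\}$. The operator $\tilde H=PHP-2(I-P)$ has these eigenvalues and $d$ eigenvalues $-2$. Compress $\tilde H$ to $\mathcal S$, and let $Q$ project onto the eigenvectors for the $N-r-r'$ smallest eigenvalues of the compression. Cauchy interlacing gives
$$\mathrm{Tr}(Q\tilde H)\le\sum_{i=r'+1}^{N-d-r'}h_i.\tag{2.3}$$

Let $t$ be the maximum of $0$ and the terms of this sum, and let $\phi$ clip its argument to $[-t,t]$. Then $\phi(h_i)\ge h_i$ for the indices in (2.3). The last $r'$ indices have $\phi(h_i)=t$, and the first $r'$ have $\phi(h_i)\ge-t$. Hence (2.3) is at most $\mathrm{Tr}\,\phi(PHP)$.

Moreover, $\|Q(I-P)\|_{HS}^2\le\zeta N$ and
$$H-\tilde H=(I-P)H+PH(I-P)+2(I-P).$$
Thus $\mathrm{Tr}(Q(H-\tilde H))\le4\sqrt\zeta N$. By (2.2),
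$$\mathrm{Tr}(QH)\le O(\epsilon N),\qquad \epsilon=\ell/\ln n+\sqrt\zeta.\tag{2.4}$$

By the minimax theorem, a single $Q$ with $0\preceq Q\preceq\Pi$ and $\mathrm{Tr}\,Q=N-r-r'$ satisfies (2.4) for all $H\in\mathcal K$. Since $d\le r+\zeta N$, we have $r'\le r-d+\zeta N$, which gives the bound on $\gamma$.

As $\mathcal K=-\mathcal K$, we obtain the first of the estimates
$$|E\,\mathrm{tr}(GXGY)|\le O(\epsilon n)\|X\|\|Y\|,\qquad |E\,\mathrm{tr}(GXGY)|\le\tfrac1n\|X\|_*\|Y\|_*.$$
Here $\|\cdot\|_*$ is the nuclear norm. The second estimate follows from Cauchy–Schwarz for rank-one $X,Y$, and then from bilinearity.

If $\|X\|_F=1$, separating the singular values at $s/\sqrt n$ gives $X=X'+X''$ with
$$\|X'\|\le s/\sqrt n,\qquad \|X''\|_*\le\sqrt n/s,\qquad \|X'\|_*\le\|X\|_*\le\sqrt n.$$
Splitting $Y$ in the same way gives $\nu\le O(\epsilon s^2)+2/s$. Take $s=\epsilon^{-1/3}$. □

For a given splitting, write
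$$C=Q/n,\qquad \Psi(X)=E[G\,X\,G],\qquad \Phi(W)=E[G^TWG].$$
The matrices of $\Psi$ and $\Phi$ are rearrangements of the matrix of $C$. Hence $\|\Psi\|_{HS}=\|\Phi\|_{HS}\le1$. Also $\|\Psi\|=\nu$ and $\Phi(I)\preceq I$. Define
$$\omega(y)=n\max_{\|u\|\le1}\|\Psi(uy^T)\|_F^2,\qquad \eta=\frac1n+\sqrt2\,\nu,\qquad K=\frac{kR^2}{\sigma^2}.$$
Since $\Psi(uy^T)$ is the cross-covariance of $Gu$ and $G^Ty$, the number $\omega(y)$ measures how much the best forward product reveals about $G^Ty$.

**Lemma 2.2.** *If $y$ is a centered Gaussian vector with covariance at most $I/n$, then $E\,\omega(y)\le\eta$.*

*Proof.* Write $\|\Psi(uy^T)\|_F^2=u^TM(y)u$. Then $M(y)_{ij}=y^TM_{ij}y$, where the $M_{ij}$ are the blocks of $\Psi^*\Psi$. This entry has variance at most $2\|M_{ij}\|_F^2/n^2$, so
$$E\|M(y)-EM(y)\|_F^2\le2\|\Psi^*\Psi\|_{HS}^2/n^2\le2\nu^2/n^2.$$
For a unit vector $u$,
$$u^TEM(y)u\le\frac1n\sum_l\|\Psi(ue_l^T)\|_F^2=\frac1n\sum_a\|C(e_au^T)\|_F^2\le\frac1{n^2}.$$
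The two estimates give $nE\|M(y)\|\le\eta$. □

Now fix the value of $B$. The $i$-th evaluation is then equivalent to $Gx_i+\sigma\xi_i$. Let $E_i$ denote expectation given $b$, the seed and the first $i$ evaluations, and put $\bar G=E_kG$. The next lemma uses sequential Gaussian conditioning, a technique familiar from [3, 4].

**Lemma 2.3.** *For every $(k,R,\sigma)$-method, every fixed $B$ and every fixed $W$ with $0\preceq W\preceq I$,*
$$E\|\bar G^TWb\|^2\le K\eta,\tag{2.5}$$
$$E[\hat x^TG^TWG\hat x]\ge E[\hat x^T\Phi(W)\hat x]-6k^2R^2(K\eta)^{1/3}.\tag{2.6}$$

*Proof.* Let $U_i(Z)=(Zx_1,\dots,Zx_i)$. By induction on $i$, the conditional law of $G$ after $i$ evaluations is Gaussian with covariance
$$C_i=C-CU_i^*\big(U_iCU_i^*+\sigma^2I/n\big)^{-1}U_iC.$$
Given the first $i-1$ evaluations, $\Delta_i=E_iG-E_{i-1}G$ is centered Gaussian with covariance $C_{i-1}-C_i$. This covariance is at most $I/n$ and has rank at most $n$. Hence $E_{i-1}\|\Delta_i\|_F^2\le1$.

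We have $C-C_i\preceq n\sigma^{-2}CU_i^*U_iC$ and $C(ye_a^T)x=\Psi(xy^T)e_a$. Therefore
$$\sum_a\langle ye_a^T,(C-C_i)(ye_a^T)\rangle\le\frac n{\sigma^2}\sum_{l\le i}\|\Psi(x_ly^T)\|_F^2\le K\omega(y).\tag{2.7}$$
For $y=Wb$ and $i=k$, the expectation of the left side is $E\|\bar G^TWb\|^2$. Lemma 2.2 then proves (2.5). Since $C_{j-1}-C_j\preceq C-C_j$, (2.7) also gives
$$E_{j-1}\|\Delta_j^Ty\|^2\le K\omega(y)\tag{2.8}$$
whenever $y$ is determined before the $j$-th evaluation.

Put $\Sigma_i=E_{i-1}[\Delta_i^TW\Delta_i]$, so that $\mathrm{tr}\,\Sigma_i\le1$. We claim that, for any unit vector $e$ determined before the $i$-th evaluation,
$$E\|\Delta_j^TW\Delta_ie-\mathbf 1_{i=j}\Sigma_ie\|^2\le2K\eta.\tag{2.9}$$
The vector $W\Delta_ie$ is conditionally centered Gaussian with covariance at most $I/n$. There are three cases.

(i) If $j<i$, the left side is at most $E\|\Delta_j\|_F^2/n\le1/n\le K\eta$.

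(ii) If $j>i$, it is at most $K\eta$ by (2.8) and Lemma 2.2.

(iii) If $j=i$, each coordinate of $\Delta_i^TW\Delta_ie$ is conditionally a quadratic form $z^TMz$ in a standard Gaussian vector. Its variance is at most $2\|M\|_F^2=2E(z^TMz')^2$, where $z'$ is an independent copy of $z$. The left side is thus at most $2E\|\Delta_i^TW\Delta_i'e\|^2$, where $\Delta_i'$ is a conditionally independent copy of $\Delta_i$. Again (2.8) and Lemma 2.2 apply.

Let $\delta=(K\eta)^{1/3}$. Let $P_i$ be the spectral projector of $\Sigma_i$ for the eigenvalues above $\delta$; its rank is at most $1/\delta$. Set
$$Y=\sum_i\Delta_iP_i,\qquad S=\sum_i\Sigma_iP_i.$$
Applying (2.9) to an orthonormal basis of the range of each $P_i$, we get
$$E\|\bar G^TWY-S\|\le k^2\sqrt{2K\eta/\delta}=\sqrt2k^2\delta,\qquad E\|Y^TWY-S\|\le\sqrt2k^2\delta.$$
Furthermore,
$$\bar G^TW\bar G\succeq\bar G^TWY+Y^TW\bar G-Y^TWY,\qquad S\succeq\sum_i\Sigma_i-k\delta I.$$
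The identity $C_k=C-\sum_i(C_{i-1}-C_i)$ gives
$$E_k[G^TWG]=\bar G^TW\bar G+\Phi(W)-\sum_i\Sigma_i.$$
Thus $E_k[G^TWG]\succeq\Phi(W)-\chi I$ for a random $\chi\ge0$ with $E\chi\le(k+3\sqrt2k^2)\delta\le6k^2\delta$. Since $\hat x$ is determined by the data and $\|\hat x\|\le R$, (2.6) follows. □

We can now bound the accuracy of any gradient approximation. For comparison, the estimate $\hat g=0$ has mean square error $1-\beta$.

**Theorem 2.4.** *Under Assumption 2.1, every $(k,R,\sigma)$-method satisfies*
$$E\|\hat g-\nabla f(0)\|^2\ge1-2\beta-O\Big(\frac{kR^2}{\sigma^2(\ln n)^{1/3}}\Big).$$

*Proof.* We may assume $\beta<1/2$. Take the splitting of Lemma 2.1 with $P=I$. Given $B$ and the data, the best estimate of $A^Tb$ is its conditional mean $(B+\bar G)^Tb$. By (2.5), the mean square error of this estimate is
$$E\|G^Tb\|^2-E\|\bar G^Tb\|^2\ge\gamma-K\eta.$$
Lemma 2.1 completes the proof. □

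## 3 Residual Reduction

A method might solve the system without ever approximating the gradient, so the residual needs a separate argument. Fix a splitting and set $\mu=n^{-1/8}$ and $\theta=3\mu$. For $\mu I\preceq D\preceq2I$, define
$$W=(I+BD^{-1}B^T)^{-1},\qquad V=(D+B^TB)^{-1},\qquad \bar W=EW,\qquad \bar V=EV.$$
The map $D\mapsto\mu I+\Phi(\bar W)$ is continuous and preserves this set of matrices. By Brouwer's theorem, we can choose $D$ with
$$D=\mu I+\Phi(\bar W).\tag{3.1}$$

Let $\{p_i\}$ and $\{q_j\}$ be orthonormal eigenbases of $\bar W$ and $\bar V$, with eigenvalues $0<w_1\le\dots\le w_n$ and $v_1\ge\dots\ge v_n>0$. Put
$$g_{ij}=nE(p_i^TGq_j)^2,\qquad s_{ij}=nE(p_i^TBq_j)^2,\qquad a_{ij}=g_{ij}+s_{ij},\qquad \rho=\tfrac1n\mathrm{tr}\,\bar W.$$
Then $a_{ij}\le1$. The averages of $g_{ij}$ and $a_{ij}$ over all pairs are $\gamma$ and $1-\beta$, respectively.

The following lemma adapts the resolvent argument of Haagerup and Thorbjørnsen [7].

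**Lemma 3.1.** *We have $E\|\Phi(W-\bar W)\|\le\theta$ and, for all $i$ and $j$,*
$$\Big|w_i+\frac1n\sum_js_{ij}w_iv_j-1\Big|\le\theta,\qquad \Big|\mu v_j+\frac1n\sum_ia_{ij}w_iv_j-1\Big|\le\theta.\tag{3.2}$$

*Proof.* Let $H_0=\mathrm{diag}(I,-D)$ and
$$X=\begin{pmatrix}0&B\\B^T&0\end{pmatrix},\qquad M=(H_0+X)^{-1}=\begin{pmatrix}W&BV\\VB^T&-V\end{pmatrix}.$$
Since $B$ and $-B$ have the same law, $\bar M=EM=\mathrm{diag}(\bar W,-\bar V)$. The identity
$$\langle(y,-z),(H_0+X)(y,z)\rangle=\|y\|^2+z^TDz$$
shows that $\|M\|\le1/\mu$. Thus $B\mapsto M$ is $\sqrt2\mu^{-2}$-Lipschitz in the Frobenius norm. Applying the Gaussian Poincaré inequality to each coordinate, we obtain, for every linear map $\Lambda$,
$$E\|\Lambda(M-\bar M)\|_F^2\le\frac{2\|\Lambda\|_{HS}^2}{n\mu^4}.\tag{3.3}$$
This proves the first assertion.

Now take $\Lambda(Z)=E[XZX]$, for which $\|\Lambda\|_{HS}\le2$. Gaussian integration by parts gives $E[XM]=-E[\Lambda(M)M]$. Therefore
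$$\big(H_0-\Lambda(\bar M)\big)\bar M-I=E[\Lambda(M-\bar M)M].$$
By (3.3), the right side has norm at most $\sqrt8\mu^{-3}n^{-1/2}\le\theta$. By (3.1), the diagonal blocks of the left side are
$$(I+E[B\bar VB^T])\bar W-I,\qquad (\mu I+E[A^T\bar WA])\bar V-I.$$
Their diagonal entries in the bases $\{p_i\}$ and $\{q_j\}$ give (3.2). □

**Lemma 3.2.** *Every $(k,R,\sigma)$-method satisfies*
$$E\|F(\hat x)\|^2\ge\rho-2R\sqrt{K\eta}-6k^2R^2(K\eta)^{1/3}-R^2(\theta+\mu).$$

*Proof.* For every $y$, the minimum over $x$ of $\|y+Bx\|^2+x^TDx$ is $y^TWy$. Take $y=b+G\hat x$ and $x=\hat x$. Using (3.1), we get
$$\|F(\hat x)\|^2\ge b^TWb+2b^TWG\hat x+\hat x^T\big(G^TWG-\Phi(W)\big)\hat x+\hat x^T\Phi(W-\bar W)\hat x-\mu\|\hat x\|^2.$$
The first term has expectation $\rho$. Given $B$, the matrix $W$ is fixed, and the second term has the same expectation as $2b^TW\bar G\hat x$. Hence Lemma 2.3 bounds the second and third terms. Lemma 3.1 bounds the fourth, and the fifth is at least $-\mu R^2$. □

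**Lemma 3.3.** *We have $\rho\ge\gamma-\beta-5\theta$.*

*Proof.* Set $\psi_{il}=w_i/(2w_l)$ if $w_i\le w_l$, and $\psi_{il}=1-w_l/(2w_i)$ otherwise. Then
$$0\le\psi_{il}\le1,\qquad \psi_{il}+\psi_{li}=1,\qquad 2\psi_{il}w_i\ge2w_i-w_l.$$
Hence the numbers $\pi_i=\frac1n\sum_l\psi_{il}$ satisfy
$$\frac2n\sum_i(1-\pi_i)=1,\qquad \frac2n\sum_i(1-\pi_i)w_i\le\rho.\tag{3.4}$$

Since $0\le a_{lj}\le1$,
$$2(\psi_{il}s_{ij}+g_{ij})w_i\ge2a_{lj}(\psi_{il}s_{ij}+g_{ij})w_i\ge a_{lj}(2a_{ij}w_i-s_{ij}w_l).$$
Let $m_j=\frac1n\sum_i(2a_{ij}-s_{ij})\in[0,2]$. Averaging over $i$ and $l$ gives
$$\frac{m_j}n\sum_ia_{ij}w_i\le\frac2n\sum_i\big(a_{ij}-(1-\pi_i)s_{ij}\big)w_i.$$
Add the inequality $m_j\mu\le2\mu$ and multiply by $v_j$. The second part of (3.2) yields
$$m_j\le2+4\theta-\frac2n\sum_i(1-\pi_i)s_{ij}w_iv_j.$$
The average of $m_j$ is $1-\beta+\gamma$. By the first part of (3.2) and by (3.4),
$$1-\beta+\gamma\le2+4\theta-\frac2n\sum_i(1-\pi_i)(1-w_i-\theta)\le1+5\theta+\rho.$$
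This is the assertion. □

The next theorem shows that, for fixed $\beta<1/3$, the residual stays above a level that does not depend on the fixed budget.

**Theorem 3.4.** *Under Assumption 2.1, every $(k,R,\sigma)$-method satisfies*
$$E\|F(\hat x)\|^2\ge1-3\beta-O\Big(\frac{k^3R^3}{\sigma(\ln n)^{1/9}}\Big).$$

*Proof.* We may assume $\beta<1/3$. Lemma 2.1 provides a splitting with $\gamma\ge1-2\beta$ and $\eta=O((\ln n)^{-1/3})$. Apply Lemmas 3.2 and 3.3. □

A convergent method has to reach every tolerance on the same class of problems. Under that requirement, the number of constraints imposed by symmetry is asymptotically optimal.

**Theorem 3.5.** *For each $n$, let Assumption 2.1 hold with a subspace $\mathcal S_n$ of codimension $\beta_nn^2$. Suppose that for every $\varepsilon>0$ there are $k,R,\sigma$ such that, for all large $n$, some $(k,R,\sigma)$-method has $E\|F(\hat x)\|^2\le\varepsilon$. Then $\liminf_{n\to\infty}\beta_n\ge1/2$.*

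*Proof.* Otherwise, pass to a subsequence with $\beta_n\to\beta_*<1/2$. We show that any sequence of splittings with $\nu\to0$ gives another sequence with
$$\nu'\to0,\qquad \gamma'\ge\gamma+1-2\beta_*-o(1).\tag{3.5}$$
Starting from $G=0$ and repeating this finitely often contradicts $\gamma\le1$.

Suppose then that $\nu\to0$. The hypothesis and Lemma 3.2 force $\rho\to0$. Put
$$t_{ij}=w_iv_j,\qquad \kappa=(\rho+2\theta)^{1/4}=o(1),\qquad h=\lfloor n(\kappa+\kappa^4)\rfloor+1=o(n).$$
By (3.2), the array $s_{ij}t_{ij}/n^2$ has total mass at least $1-\rho-\theta$. Each of its rows and columns has mass at most $(1+\theta)/n$. In addition,
$$\frac1{n^2}\sum_{i,j}a_{ij}t_{ij}\le1+\theta,\qquad \frac1{n^2}\sum_{i,j}g_{ij}t_{ij}\le\kappa^4.\tag{3.6}$$

We first show that $t_{j+h,j}\ge\kappa$ for $1\le j\le n-h$. If this fails, the ordering of the eigenvalues gives $t_{il}<\kappa$ for all $i\le j+h$ and $l\ge j$. These entries carry mass at most $\kappa$. The other entries are covered by fewer than $n-h$ rows and columns in total. Thus
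$$1-\rho-\theta\le\kappa+(1+\theta)(1-h/n),$$
which implies $h/n\le\kappa+\kappa^4$, a contradiction.

Consequently, for $i>h$ and $j\le n-h$,
$$t_{ij}\,t_{j+h,i-h}=t_{i,i-h}\,t_{j+h,j}\ge\kappa^2.$$
By (3.6), at least $(\gamma-\kappa)n^2$ pairs have $t_{ij}<\kappa^3$. The injection $(i,j)\mapsto(j+h,i-h)$ sends all but at most $2hn$ of them into
$$\mathcal Z=\{(i,j):t_{ij}>1/\kappa\}.$$
Using (3.6) once more, we obtain
$$|\mathcal Z|\ge(\gamma-o(1))n^2,\qquad \sum_{(i,j)\in\mathcal Z}a_{ij}\le\kappa(1+\theta)n^2=o(n^2).$$

Each row of $\mathcal Z$ is an initial segment whose length is nondecreasing in $i$. Divide the rows into $\ell=\lceil\sqrt{\ln n}\rceil$ consecutive groups of size at most $\lceil n/\ell\rceil$. Shorten every row to the shortest one in its group. The resulting set $\mathcal Z'$ has lost at most $n\lceil n/\ell\rceil=o(n^2)$ pairs.

Let $P$ project onto the span of the matrices $p_iq_j^T$ with $(i,j)\notin\mathcal Z'$. It is a sum of $\ell$ maps $Z\mapsto XZY$, one for each group, in which $X$ and $Y$ are orthogonal projectors. In the notation of Lemma 2.1,
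$$d=|\mathcal Z'|\ge(\gamma-o(1))n^2,\qquad \zeta=\frac1{n^2}\sum_{(i,j)\in\mathcal Z'}a_{ij}=o(1).$$
That lemma gives (3.5). □

## 4 Examples

In this section we show that none of the three constants can be improved.

(i) For Theorem 2.4, require the leading $m\times m$ block $A_{11}$ to be symmetric, so that $r=m(m-1)/2$. Let $b'$ consist of the first $m$ entries of $b$. One evaluation at $R(b',0)/\|b'\|$ gives an estimate of $A_{11}b'=A_{11}^Tb'$. Padding it with zeros, we get
$$E\|\hat g-\nabla f(0)\|^2\le1-\frac{m^2}{n^2}+\frac{\sigma^2}{R^2}\le1-2\beta+\frac{\sigma^2}{R^2}.$$
Thus, as $n\to\infty$ and then $\sigma\to0$, the difference formula of [10] applied to a block is optimal for every $\beta\le1/2$.

(ii) For the residual, let $n$ be a multiple of 3 and let $0<\tau\le1$. Let $\mathcal S^\tau$ consist of the matrices
$$A=\begin{pmatrix}A_{11}&A_{12}&A_{13}\\ \tau A_{11}^T&A_{22}&A_{23}\\ \tau A_{22}^T&\tau A_{33}^T&A_{33}\end{pmatrix}\tag{4.1}$$
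with arbitrary blocks $A_{ij}$, $i\le j$, of order $n/3$. This subspace has codimension $n^2/3$. Each constraint serves two purposes: the lower blocks are small enough to permit back substitution, and they hold the transposes of the diagonal blocks.

**Theorem 4.1.** *For every $\varepsilon>0$ there are $k,R,\sigma$ and $\tau$ with the following property. Under Assumption 2.1, for all large $n$, some $(k,R,\sigma)$-method has $E\|F(\hat x)\|^2\le\varepsilon$ in each of these cases:*

*(a) $\mathcal S$ is the space of symmetric matrices;*

*(b) $3$ divides $n$ and $\mathcal S=\mathcal S^\tau$.*

*Proof.* For a square matrix $M$, consider $t$ steps of
$$u\leftarrow u-\tfrac14M^T(y+Mu),\tag{4.2}$$
starting from $u=0$. They give $y+Mu=(I-\frac14MM^T)^ty$. If $\|M\|\le2$, all vectors multiplied by $M$ or $M^T$, and the final $u$, have norm at most $t\|y\|$.

Take $M=A$ in case (a), and $M=A_{ii}$ in case (b). In case (b), the six free blocks are independent. Their entries are independent centered Gaussians, with variance $1/((1+\tau^2)n)$ in the diagonal blocks and $1/n$ in the others.

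We use the semicircle and Marchenko–Pastur laws and the corresponding limits of the norm [2]. With probability tending to one, the symmetric matrix and all six blocks have norm at most 2. Also, the empirical distribution of the singular values of $M$ has a limit with no atom at zero.

The law of $MM^T$ is orthogonally invariant. For $y$ independent of $M$, it follows that
$$E\big[\|y+Mu\|^2\mathbf 1_{\|M\|\le2}\mid y\big]\le e_{t,n}\|y\|^2,\qquad \lim_{t\to\infty}\limsup_{n\to\infty}e_{t,n}=0.\tag{4.3}$$
Here $e_{t,n}$ is the expected average of $\exp(-ts^2/2)$ over the singular values $s$ of $M$. In case (b), its value at $\tau=1$ is valid for every $\tau\le1$.

First suppose that evaluations are exact. In case (a), apply (4.2) with $y=b$. Each product with $A=A^T$ costs one evaluation.

In case (b), evaluate $F-b$ at vectors supported in a single block. By (4.1), one such evaluation gives a product with any $A_{ij}$ or, after division by $\tau$, with any $A_{ii}^T$. For $i=3,2,1$, compute the block $\hat x_i$ by $t_i$ steps of (4.2) with
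$$M=A_{ii},\qquad y=y_i=b_i+\sum_{j>i}A_{ij}\hat x_j.$$
The vector $y_i$ is independent of $A_{ii}$.

Let $\Omega$ be the event on which the norm bounds above hold and $\|b\|\le2$. On $\Omega$, the norm of $y_i$ is bounded in terms of the $t_j$ with $j>i$ only. By (4.3), we can choose $t_3,t_2,t_1$ in turn, independently of $\tau$, so that for large $n$,
$$E\Big[\mathbf 1_\Omega\sum_i\|y_i+A_{ii}\hat x_i\|^2\Big]\le\varepsilon/8.$$
In case (a), choose $t$ to give the same bound for $\|b+A\hat x\|^2$.

Next choose $R$ so that, on $\Omega$, all evaluation points and $\hat x$ have norm at most $R$. In case (b), the lower blocks of (4.1) contribute at most $6\tau R$ to $\|F(\hat x)\|$ on $\Omega$. For small $\tau$, both cases therefore have
$$E[\mathbf 1_\Omega\|F(\hat x)\|^2]\le\varepsilon/4.$$

Finally, run the same procedure with noisy evaluations, projecting all evaluation points and the output onto the ball. Consider the event on which $\Omega$ holds and every $\|\xi_i\|\le2$. There the procedure consists of a fixed number of Lipschitz operations, with constants independent of $n$. Hence $F(\hat x)$ changes by at most a constant times $\sigma$, and this event contributes at most $\varepsilon/2$ for small $\sigma$.

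The complementary event has probability $o(1)$. It contributes $o(1)$, because $\|F(\hat x)\|\le\|b\|+R\|A\|$ has a bounded fourth moment. □

By Theorem 3.5, no fixed $\tau$ can serve for all $\varepsilon$ in case (b).

**Remark 4.1.** The logarithmic factor in Theorem 2.4 cannot be replaced by a positive power of $n$. We show this with the interpolation idea of Alman and Williams [1].

Let $n=2^m$, and let $T_i$ exchange the $i$-th binary digits of the row and column indices of a matrix. The $T_i$ are commuting self-adjoint involutions, and each is a sum of four maps $Z\mapsto XZY$ with $\|X\|,\|Y\|\le1$. The eigenvalues of $\mathcal N=\frac12\sum_i(I-T_i)$, counted with multiplicity, have the Binomial$(m,1/4)$ distribution. Transposition equals $(-1)^{\mathcal N}$.

All but $o(n^2)$ of the eigenvalues lie in an integer interval $[a,a+t]$ with $t=\lceil m^{2/3}\rceil$. On the corresponding spectral subspace,
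$$A^T=(-1)^a\sum_{j=0}^t(-2)^j\binom{\mathcal N-a}{j}(A)=\sum_lc_lX_lAY_l,\qquad \|X_l\|,\|Y_l\|\le1.$$
The number of terms and $\sum_l|c_l|$ are both at most $m^{O(t)}=n^{o(1)}$. Evaluations at the points $Y_lb/\|b\|$ thus estimate $A^Tb$ with mean square error $o(1)$, for $\beta=o(1)$, $R=1$ and suitable $k,1/\sigma=n^{o(1)}$.

## 5 Conclusions

We have determined how many linear constraints are needed to remove the dependence on $n$ from the evaluation cost of a method such as [11], for Gaussian affine systems evaluated with fixed noise in a fixed ball. Accurate gradients require asymptotically $n^2/2$ constraints, as does convergence to every tolerance on one family of subspaces. Symmetry is therefore optimal for both purposes. When the subspace may depend on the tolerance, the threshold is $n^2/3$.

The lower bounds are asymptotic and require positive noise. They do not cover exact evaluations or nonlinear constraints on the Jacobian. The matching methods have been analyzed for the affine test systems only. For $0<\beta<1/3$, the exact value of the smallest attainable residual remains open.
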